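# An Instance-Tight Comparison Bound for Bipartite Matching on a Fixed Roadmap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is given for minimum cost bipartite matching between two sets of $M$ points on a fixed roadmap. It applies to each instance separately and is tight up to an additive $O(M)$. Suppose that the $2M$ points are distinct, lie in the interiors of the roads, and admit $N$ minimum cost matchings. If they are listed in random order, then finding such a matching takes at least $2\log_2(M!/N)-14M$ comparisons on average. The leading term is twice the information-theoretic bound. The bound holds even for randomized algorithms which are tailored to the instance and may ask arbitrary yes/no questions, at the price of two comparisons each. A single randomized algorithm meets it within $O(M)$ on every such instance, using $O(\log^2M)$ tests other than comparisons and $O(M+\log(M!/N))$ expected time. In this model, sorting the points is optimal in the worst case, including the leading constant. When both sets are sampled independently from one atomless distribution, asymptotically half of its comparisons can be saved, and no more.

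## 1 Introduction

Let $S$ and $T$ be sets of $M$ points each, called *sources* and *sinks*, on a connected network of $m$ roads, or *roadmap*. A matching pairs every source with a different sink, and its cost is the sum of the shortest-path distances within the pairs. A matching of least cost is called *minimal*. There are often many of these, because two matches which travel together along a road can exchange their sinks at no cost. We write $N$ for their number, and
$$I=\log (M!/N).$$
All logarithms are binary. A random matching is minimal with probability $2^{-I}$, so $I$ is the information-theoretic lower bound for finding one.

*Literature Review*: A minimal matching on a line is found by sorting, and $O(M\log M)$ time also suffices on a circle [1, 2]. Treleaven, Bialkowski and Frazzoli [3] extended this bound to every fixed roadmap. They sort the points along each road and then solve a convex cost flow problem with one variable per road. They observe that preparing the flow problem dominates the runtime, and that $\Omega(M\log M)$ is a worst-case lower bound by [2]. The recent algorithms of Zhai and Ouyang [4] also work with sorted points. On the line, Caracciolo, Erba and Sportiello [5] gave a product formula for $N$ and determined its typical size for random points.

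Bounds which hold for each point set, over all orders of presentation, were developed by Afshani, Barbay and Chan [6] for convex hulls and related problems. Those bounds are tight up to constant factors. Leading constants are known for multiple selection [7] and for producing a given partial order [8]. In both cases the information-theoretic bound is attained up to lower order and linear terms.

*Contribution*: We determine how far the sorting step of [3] can be improved, for every instance whose points are distinct and interior to the roads. Charge one unit for a comparison and two for any other binary test. On a fixed roadmap, the optimal expected charge for a randomly listed instance is
$$2I\pm O(M).$$
In contrast to [7, 8], the information-theoretic bound is therefore short by a factor of two. The algorithm which attains this value makes only $O(\log^2M)$ tests of the second kind, so their price does not affect the upper bound. As a by-product, matching $M$ nuts to $M$ bolts requires $(2-o(1))M\log M$ trials.

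The lower bound uses Stanley's chain polytope [9] and the entropy weights of Kahn and Kim [10]. The new step is to apply these weights to the lighter member of each output pair. The algorithm combines the flow formulation of [3] with sampled pivots, as in [7], and a proximity argument in the manner of Hochbaum and Shanthikumar [11].

### 1.1 Organization

Section 2 explains the bound informally on lines and circles. Section 3 fixes the model and states the two main theorems. Section 4 proves them and derives their consequences. Section 5 discusses their limits.

## 2 Comparisons on Lines and Circles

On a segment, let $F(y)$ be the number of sources minus the number of sinks to the left of $y$. In a minimal matching, exactly $|F(y)|$ matches cross $y$. Let $h(p)$ be the larger of the values of $|F|$ on the two sides of a point $p$. The formula of [5] reads $N=\prod_{p\in S\cup T}\sqrt{h(p)}$, so
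$$\sum_{p\in S\cup T}\log\frac{M}{h(p)}=2I+O(M).$$

The sum has an algorithmic meaning. Where $h$ matches travel together, the order within a block of fewer than $h$ points is irrelevant. It should thus suffice to find the rank of $p$ to within about $h(p)$, which costs about $\log(M/h(p))$ comparisons.

There are two difficulties in turning this into a theorem. First, an algorithm need not certify any ranks. If the points alternate as source, sink, source, sink, and so on, then $N=1$. Yet the $M$ comparisons within the matched pairs already prove minimality. We must show that *finding* the pairs costs as much as sorting both sets.

Second, on a circle the number of matches crossing $y$ is $|F(y)+z|$, where $z$ depends on the whole input [2]. A roadmap has one such offset per road, and the optimal offsets need not be unique. The algorithm must find them without sorting more finely than the eventual traffic justifies.

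## 3 Problem Statement

### 3.1 Notation and Roadmaps

A roadmap is a connected multigraph with $n$ vertices and $m$ two-way roads. Road $r$ is an interval of length $L_r>0$, with coordinates running from its tail $r^-$ to its head $r^+$. A location has an *address* $(r,y)$. Throughout, an *instance* is a pair of $M$-point sets $S,T$ whose $2M$ points are distinct and interior to roads. Distances between vectors are in the maximum norm unless stated otherwise.

Define $F_r$ on road $r$ as in Section 2, and let $b_r=F_r(L_r)$. A *flow* is a vector $Z=(z_r)\in\mathbb R^m$ satisfying
$$\sum_{r:\,r^+=u}(z_r+b_r)=\sum_{r:\,r^-=u}z_r\qquad\text{at every vertex }u.$$
Its cost is
$$C(Z)=\sum_r C_r(z_r),\qquad C_r(z)=\int_0^{L_r}|F_r(y)+z|\,dy .$$
Each $C_r$ is convex and piecewise linear, with integer breakpoints.

The *interval graph* of an integer flow has the points and the roadmap vertices as its nodes. Consecutive nodes on a road are joined by an arc of weight $|F_r+z_r|$, directed according to the sign of $F_r+z_r$. Arcs of weight zero are omitted. We use two facts from [3, Sec. 4].

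- **(F1)** The minimum of $C$ is attained by an integer flow and equals the cost of a minimal matching.
- **(F2)** The interval graph of an optimal integer flow is acyclic. Any acyclic interval graph can be decomposed into $M$ paths which match sources to sinks and use each arc as often as its weight. This takes $O(m+nM)$ time and requires no coordinates.

Route a minimal matching along shortest paths. The signed number of paths crossing $(r,y)$ is $F_r(y)+z_r$ for some flow $Z$. The unsigned number is at least $|F_r(y)+z_r|$. By (F1), $Z$ is optimal and equality holds between consecutive nodes.

Let $\mathcal O$ be the set of all optimal real flows. On each integer unit box, $C$ is affine and the flows form an integral polytope. Hence every flow in $\mathcal O$ is a convex combination of optimal integer flows, and by (F2) it satisfies $|F_r+z_r|\le M$.

**Definition 3.1 (Traffic).** The *traffic* $h(p)$ of a point $p$ on road $r$ is the largest value of $|F_r+z_r|$ immediately to either side of $p$, over all $Z\in\mathcal O$. Thus $1\le h(p)\le M$. We put
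$$W=\sum_{p\in S\cup T}\log\frac M{h(p)} .$$

We also use flow decomposition [12, Sec. 3.5]. The difference of two flows is a sum of at most $m$ terms $\theta\gamma$. Here $\theta>0$, and $\gamma\in\{0,\pm1\}^m$ is the signed vector of a cycle whose nonzero entries agree in sign with the difference.

### 3.2 Decision Trees

An algorithm receives a *listing* of the instance. This is one of the $M!^2$ ways to give the names $s_1,\dots,s_M$ to the sources and $t_1,\dots,t_M$ to the sinks. The algorithm outputs a pairing of the source names with the sink names.

Order addresses by road, and then by coordinate. A *comparison* asks whether a named point precedes another named point, or a fixed address. A *general test* is any yes/no question about the input, for example a comparison of two sums of coordinates. A randomized algorithm is a distribution over binary decision trees with these two kinds of nodes. We write $c$ and $g$ for the numbers of comparisons and general tests in a run, and call $c+2g$ its *charge*.

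### 3.3 Objective

Our objective is to prove the following two theorems.

**Theorem 3.2 (Lower bound).** *Fix a roadmap, an instance, and a randomized algorithm, which may depend on both. For a uniformly random listing and every $\lambda\ge0$,*
$$\Pr\big[\text{the output is minimal and } c+2g\le 2I-14M-2\lambda\big]\le 2^{-\lambda}.$$
*If the output is always minimal, then $\mathbb E[c+2g]\ge 2I-14M$.*

**Theorem 3.3 (Upper bound).** *There is a randomized algorithm which always outputs a minimal matching and, on every listing of every instance, satisfies*
$$\mathbb E[c]\le 2I+O(M\log 2m),\qquad g=O(m^{O(1)}\log^2 2M),$$
*with absolute implied constants. For fixed $m$, its expected runtime on a real RAM is $O(M+I)$.*

Theorem 3.2 also gives $\mathbb E[c+g]\ge I-7M$, and writing the output takes $\Omega(M)$ time. Among algorithms which branch on coordinates only through binary tests, the runtime is therefore optimal up to a constant factor on every randomly listed instance.

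## 4 The Complexity of Matching on a Roadmap

### 4.1 The Lower Bound

For a poset $P$, let $\operatorname{ext}(P)$ be its number of linear extensions, and let $P[K]$ be its restriction to a subset $K$. The next lemma is the box-and-simplex argument of Kahn and Kim [10], stated for all subsets at once.

**Lemma 4.1.** *The elements of a $q$-element poset $P$ have weights $w_v>0$ such that*

1. *$\sum_{v\in D}w_v\le q$ for every chain $D$;*
2. *$\prod_{v}w_v\le q^q\operatorname{ext}(P)/q!$;*
3. *$\operatorname{ext}(P[K])\le\prod_{v\in K}w_v$ for every subset $K$.*

*Proof.* The chain polytope of $P$ consists of the vectors $\xi\ge0$ whose sum over each chain is at most $1$. Its volume is $\operatorname{ext}(P)/q!$ by [9]. Let $a$ maximize $\prod_v a_v$ over this polytope, and put $w=qa$. Then (1) is immediate. The polytope contains the box $\prod_v[0,a_v]$, which gives (2).

First-order optimality of $a$ gives $\sum_v(\xi_v-a_v)/a_v\le0$ throughout the polytope, that is, $\sum_v\xi_v/w_v\le1$. A point of the chain polytope of $P[K]$, padded with zeros, lies in that of $P$. So the former polytope lies in a simplex of volume $\prod_{v\in K}w_v/|K|!$. Applying the volume formula to $P[K]$ gives (3). ∎

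*Proof of Theorem 3.2.* Call a run *good* if its output is minimal. We show that
$$\mathbb E\big[\mathbf 1_{\rm good}\,2^{-(c+2g)/2}\big]\le 2^{7M-I}.\tag{1}$$
The two claims then follow from the inequalities of Markov and Jensen. By averaging, it suffices to prove (1) for a deterministic tree.

*The poset of a leaf.* Let $p_1<\dots<p_{2M}$ be the points, and insert a marker $d_i$ just after each $p_i$. Let $D$ be the set of markers, and $U$ the set of all $4M$ names and markers. Every listing induces a linear order on $U$.

On these listings, a comparison with a fixed address is either a comparison with a marker or has a constant answer. We bypass nodes of the latter kind, which only increases the left side of (1).

Consider a leaf $\ell$ reached by some listing, after $c_\ell$ comparisons and $g_\ell$ general tests. Let $P_\ell$ be the partial order on $U$ generated by the outcomes of those comparisons and by $d_1<\dots<d_{2M}$. Put
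$$\pi_\ell=\operatorname{ext}(P_\ell)\,\frac{(2M)!}{(4M)!}.$$
Summing over such leaves, we have
$$\sum_\ell 2^{-c_\ell-g_\ell}\le1,\qquad \sum_\ell 2^{-g_\ell}\pi_\ell\le1.\tag{2}$$
The first inequality is Kraft's. For the second, choose a uniformly random linear order on $U$ in which the markers are increasing. Answer comparisons according to this order, and answer general tests by independent fair coins. This experiment reaches $\ell$ with probability $2^{-g_\ell}\pi_\ell$.

*The good listings of a leaf.* Let $A_\ell$ be the number of listings whose run is good and ends at $\ell$. Take the weights of Lemma 4.1 for $P_\ell$. From each of the $M$ pairs output at $\ell$, choose a name of smaller weight, and let $K$ be the set of chosen names.

A listing counted by $A_\ell$ is determined by two things: the order it induces on $K\cup D$, and the minimal matching of $S$ to $T$ which the output represents. Indeed, the first identifies the point carried by each name in $K$, and the second then identifies the point carried by its partner. By part (3) of the lemma,
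$$A_\ell\le N\prod_{v\in K\cup D}w_v .$$
Since $D$ is a chain of $2M$ elements, part (1) and the inequality of the means give $\prod_{v\in D}w_v\le 2^{2M}$. By the choice of $K$ and part (2),
$$\Big(\prod_{v\in K\cup D}w_v\Big)^2\le\prod_{v\in U}w_v\prod_{v\in D}w_v\le\frac{(4M)^{4M}}{(2M)!}\,\pi_\ell\,2^{2M}\le(16eM)^{2M}\pi_\ell .$$
As $M!\ge(M/e)^M$ and $16e^2<2^7$, we obtain
$$\frac{A_\ell}{M!^2}\le 2^{7M-I}\sqrt{\pi_\ell}.$$

The left side of (1) is therefore at most
$$2^{7M-I}\sum_\ell\sqrt{2^{-c_\ell-g_\ell}}\,\sqrt{2^{-g_\ell}\pi_\ell}.$$
The sum is at most $1$ by Cauchy–Schwarz and (2). ∎

### 4.2 Counting Minimal Matchings

The algorithm will be analyzed in terms of $W$. To compare $W$ with $I$, we extend one direction of the formula of [5] to roadmaps.

**Lemma 4.2.** *We have $N\le(4m+2)^{2M}\prod_p\sqrt{h(p)}$. Consequently $W\le 2I+O(M\log 2m)$.*

*Proof.* Fix a shortest path for each source–sink pair. Call a match *local* if its path stays in the interior of one road.

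Given a minimal matching, assign a type to every point. A point in a local match is of type "left" or "right", according to which end of the path it is. For any other point, the type records the road end through which the path leaves the point's own road, and the corresponding road end for its partner. Each point has at most $2+2\cdot 2m$ possible types. Fix an assignment of types which occurs. It suffices to show that at most $\prod_p\sqrt{h(p)}$ minimal matchings have these types.

For a point $p$ in a local match, let $a(p)$ be the number of local paths containing $p$. This number is determined by the types, and $a(p)\le h(p)$. Scan a road from left to right. At a right end $p$ there are $a(p)$ unmatched left ends to choose from. The number of open paths rises to each level as often as it falls from that level. So the product of $a(p)$ over right ends equals its product over left ends. The local matches can thus be chosen in at most $\prod\sqrt{a(p)}$ ways, where the product runs over all their endpoints.

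For each ordered pair of road ends, the types specify the sources whose paths leave by the first and arrive by the second. They also specify the corresponding sinks. If there are $k$ of each, these can be matched in at most $k!$ ways. Among the $k$ sources, the $i$-th farthest from the first road end lies on $i$ of the paths, so its traffic is at least $i$. The same holds for the sinks. Hence $k!\le\prod\sqrt{h(p)}$ over these $2k$ points.

Multiplying the bounds proves the first claim. The second follows from $\log M!\ge M\log M-M\log e$. ∎

### 4.3 Obtaining a Minimal Matching

The algorithm works with an approximation of $F_r$. We first bound the effect of this on the optimal flows.

**Lemma 4.3 (Proximity).** *Let $\tilde F_r$ be step functions with $|\tilde F_r-F_r|\le\Delta$. Let $\tilde C$ be the cost obtained by using $\tilde F_r$ in place of $F_r$, on the same set of flows. Every minimizer of either cost is within $m\Delta$ of a minimizer of the other.*

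*Proof.* Let $\tilde Z$ minimize $\tilde C$, and let $Z$ be a minimizer of $C$ nearest to it in the $\ell_1$ norm. If $\|Z-\tilde Z\|_\infty>m\Delta$, then the decomposition of $Z-\tilde Z$ has a term $\theta\gamma$ with $\epsilon=\theta-\Delta>0$. On every road of this cycle,
$$\gamma_r(F_r+z_r)\ge\gamma_r(\tilde F_r+\tilde z_r)+\epsilon .$$
For reals $u\ge v+\epsilon$ we have $|u-\epsilon|+|v+\epsilon|\le|u|+|v|$. Integrating this inequality gives
$$C(Z-\epsilon\gamma)+\tilde C(\tilde Z+\epsilon\gamma)\le C(Z)+\tilde C(\tilde Z).$$
So $Z-\epsilon\gamma$ also minimizes $C$, and it is nearer to $\tilde Z$, a contradiction. The other direction is symmetric. ∎

On each road, the algorithm maintains a sorted list of some of the points, called *pivots*. They cut the road into open intervals, called *buckets*. For a bucket $B$ it stores the length $l_B$, the unordered set of its $k_B$ points, and the value $f_B$ of $F_r$ at the start of $B$. Note that $|F_r-f_B|\le k_B$ throughout $B$. The stored data define the cost
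$$\hat C(Z)=\sum_r\sum_{B\text{ on }r}l_B\,|f_B+z_r| .$$

Given a box $Q=\prod_rQ_r\subset\mathbb R^m$, a bucket $B$ on road $r$ is *settled* if
$$|f_B+z|>k_B\quad\text{for all }z\in Q_r .$$
All flows in $Q$ then traverse all of $B$ in the same direction, whatever the order of its points.

To *split* a bucket of size $k$, sample $2\lceil\sqrt k\rceil+1$ of its points with replacement. Find the median of the sample by linear-time selection, and compare it with the other points of the bucket. If neither side has more than $k/2+k^{7/8}$ points, make it a pivot. Otherwise try again.

**Algorithm 1.** Put $\kappa=20m$. Start with one bucket per road, with the center $X=0\in\mathbb Z^m$, and with $\rho$ equal to the least power of $\kappa$ that is at least $M$. Repeat the following *phase*.

1. Let $Q$ be the box of radius $3\rho$ about $X$. Put $\rho'=\rho/\kappa$ and $\Delta=\rho'/(2m)$.
2. While some unsettled bucket has more than $\Delta$ points, split it.
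3. Consider the minimizers of $\hat C$ among the flows in $Q$. For each road $r$, find an integer minimizer with least $z_r$ and one with greatest $z_r$.
4. If $\rho=1$, stop and return one of these flows. Otherwise replace $X$ by the average of the $2m$ flows, rounded to a nearest integer vector, and replace $\rho$ by $\rho'$.

Step 3 consists of convex cost flow problems with integer bounds and breakpoints, so integer solutions exist whenever $Q$ contains a flow. The averaging in step 4 is needed when $\mathcal O$ is large, since an extreme optimal flow may have low traffic where other optimal flows do not.

**Lemma 4.4.** *In each phase, some optimal flow is within $\rho$ of $X$. The returned flow is optimal, and a minimal matching can be obtained from it in $O(m+nM)$ time without further tests.*

*Proof.* The first claim holds initially, because optimal flows have $|z_r|\le M$. Assume it holds in some phase. After step 2, define $\tilde F_r$ to be $F_r$ on settled buckets and $f_B$ on every other bucket $B$. Then $|\tilde F_r-F_r|\le\Delta$. Let $\tilde{\mathcal O}$ be the set of minimizers of $\tilde C$.

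By Lemma 4.3, every member of $\mathcal O$ or $\tilde{\mathcal O}$ is within $\rho'/2$ of the other set. In particular, $\tilde{\mathcal O}$ meets $Q$. On a settled bucket, $F_r+z$ and $f_B+z$ have one common sign for all $z\in Q_r$. Hence $\tilde C-\hat C$ is constant on $Q$, and
$$\text{the minimizers considered in step 3 are exactly }\tilde{\mathcal O}\cap Q.\tag{3}$$
This set is convex. So if $\rho>1$, the new center is within $\rho'/2+1/2\le\rho'$ of $\mathcal O$, which continues the induction.

In the last phase $\Delta<1$, so every unsettled bucket is empty. Then $\tilde C=C$, and the returned flow $Z$ is optimal.

To construct the matching, pretend that in each nonempty bucket the sinks come before the sources in the direction of travel. The bucket is settled, so this rearrangement changes no direction and makes no weight zero. The resulting interval graph has the same arcs as the true one, up to renaming nodes. It is therefore acyclic, and we decompose it by (F2).

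Each path leaves the bucket of its source, if any, at the downstream end. It enters the bucket of its sink, if any, at the upstream end. It thus defines a walk between the true positions of its endpoints, always in the direction of travel. The number of walks crossing a location in a bucket is the number entering the bucket, plus the number of its sources upstream of the location, minus the number of its sinks upstream of it. This equals $|F_r+z_r|$. The total length is $C(Z)$, so the matching is minimal by (F1). ∎

### 4.4 Complexity Analysis

Let $[\alpha_r,\beta_r]$ be the range of $z_r$ over $\mathcal O$, and put $\omega_r=\beta_r-\alpha_r$.

**Lemma 4.5 (Centering).** *If a phase has $1<\rho\le\omega_r/2$, then every later box satisfies*
$$Q_r\subset[\alpha_r+4\rho/\kappa,\ \beta_r-4\rho/\kappa].$$

*Proof.* Take $Z^0\in\mathcal O$ within $\rho$ of $X$, and $Z\in\mathcal O$ with $|z_r-z^0_r|\ge\rho$. In the decomposition of $Z-Z^0$, keep only the cycles through $r$, and scale them down to total amount $\rho$. Their sum $G$ has $\|G\|_\infty=|G_r|=\rho$, and it lies between $0$ and $Z-Z^0$ in every coordinate. Convexity of the road costs gives
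$$C(Z^0+G)+C(Z-G)\le C(Z^0)+C(Z),$$
so $Z^0+G$ is optimal.

Both $Z^0$ and $Z^0+G$ are within $2\rho$ of $X$. Each is therefore within $\rho'/2$ of a member of $\tilde{\mathcal O}\cap Q$. By (3), the range of $z_r$ over the minimizers in step 3 has width at least $\rho-\rho'$. It is also contained in $[\alpha_r-\rho'/2,\ \beta_r+\rho'/2]$.

Both ends of this range occur among the $2m$ flows which are averaged. The average is thus at least $(\rho-\rho')/(2m)\ge9\rho'$ from either end. After rounding, coordinate $r$ of the new center is at least $8\rho'$ inside $[\alpha_r,\beta_r]$.

Each center lies in the preceding box. So all later boxes lie within $3\rho'(1+\kappa^{-1}+\kappa^{-2}+\cdots)<4\rho'$ of the new center, which proves the lemma. ∎

**Lemma 4.6.** *If a bucket of size $k$ is split, then each of its points has traffic $O(m^3k)$.*

*Proof.* Let the bucket $B$ lie on road $r$ and be split in the phase with parameter $\rho$. Since $k>\Delta$, we have $\rho<2m\kappa k$. Since $B$ is unsettled, some $z\in Q_r$ has $|f_B+z|\le k$. This $z$ is within $4\rho$ of $[\alpha_r,\beta_r]$, so every point $p$ of $B$ has
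$$h(p)\le 2k+4\rho+\omega_r .$$
If $\omega_r<2\kappa\rho$, we are done.

Otherwise, let $\rho_1$ be the parameter of the first phase with $\rho_1\le\omega_r/2$. As $\omega_r\le2M$ and the initial parameter is at least $M$, we have $\rho_1>\rho$ and $\omega_r<2\kappa\rho_1$. By Lemma 4.5, $z$ is at least $4\rho_1/\kappa>2\omega_r/\kappa^2$ inside $[\alpha_r,\beta_r]$.

The sum $C$ of convex functions is constant on $\mathcal O$, so $C_r$ is affine on $[\alpha_r,\beta_r]$. On the other hand, $C_r$ has a breakpoint at $-f_B$, because $F_r=f_B$ on an interval of positive length. Thus $-f_B\notin(\alpha_r,\beta_r)$, and
$$k\ge|f_B+z|\ge2\omega_r/\kappa^2 .$$
So $\omega_r=O(m^2k)$ in this case. ∎

*Proof of Theorem 3.3.* Correctness is Lemma 4.4.

*Comparisons.* Distributing the points to their roads takes $O(M\log 2m)$ comparisons. An attempt to split a bucket of size $k$ takes $k+O(\sqrt k)$ comparisons. It fails only if more than half of the sample falls in one of two tails, each containing at most a fraction $1/2-k^{-1/8}$ of the points. By Chebyshev's inequality, this has probability at most $k^{-1/4}/4$. So, conditionally on the past, a split takes $k+O(k^{3/4})$ comparisons in expectation. We assign $1+O(k^{-1/4})$ of these to each point in the bucket.

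Let $k_0>\dots>k_j$ be the sizes of the split buckets containing a point $p$, if there are any. They satisfy $k_{i+1}\le k_i/2+k_i^{7/8}$. They decrease geometrically above an absolute constant and strictly below it, so $\sum_ik_i^{-1/8}=O(1)$. Moreover,
$$\log k_{i+1}\le\log k_i-1+O(k_i^{-1/8}).$$
The total assigned to $p$ is therefore at most $\log(k_0/k_j)+O(1)$. By Lemma 4.6 and $k_0\le2M$, this is at most $\log(M/h(p))+O(\log 2m)$. Summing over the points,
$$\mathbb E[c]\le W+O(M\log 2m).\tag{4}$$
Lemma 4.2 turns this into the stated bound.

*General tests.* In each phase, tabulate the road costs of $\hat C$ at the integers of $Q_r$. This is done by accumulating the lengths $l_B$ at the known integers $-f_B$, clamped to $Q_r$, and taking prefix sums. Clamping changes the costs on $Q_r$ only by a constant. No tests are needed.

Given the tables, capacity scaling solves each problem of step 3 in $O(m^{O(1)}\log2M)$ operations [12, Sec. 14.5]. The secondary objective $\pm z_r$ is handled by treating costs as lexicographically ordered pairs. These computations contain the only general tests, and there are $O(\log2M)$ phases.

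*Runtime.* Let $m$ be fixed. The splits take time proportional to their comparisons. Apart from splits and flow computations, a phase takes time linear in $\rho$ and the number of buckets.

Up to the end of a phase with threshold $\Delta$, every split bucket had more than $\Delta$ points. Count a split of size $k$ by giving $1/k$ to each of its points. Each point receives $O(1/(1+\Delta))$ in total, so there are $O(m+M/(1+\Delta))$ buckets. This quantity and $\rho$ both sum to $O(M)$ over the phases. The expected runtime is therefore $O(M+I)$. ∎

### 4.5 Consequences

Fix a roadmap. By the *complexity* of an instance we mean the least expected charge, on a random listing, of an algorithm whose output is always minimal. Theorem 3.2, the bound (4) together with the bound on $g$, and Lemma 4.2 give the following.

**Corollary 4.7.** *On a fixed roadmap, the complexity of every instance is $2I\pm O(M)=W\pm O(M)$.*

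The whole range from $O(M)$ to $2M\log M$ occurs on every roadmap. For $1\le k\le M$, take a segment shorter than half of one road. Place on it $k-1$ sources, then $M-k+1$ consecutive source–sink pairs, and then $k-1$ sinks. A matching is minimal exactly when each source precedes its sink. Thus $N=k^{M-k}k!$, and the complexity is
$$2M\log(M/k)\pm O(M).$$
For $k=1$ this is the cost of sorting all the points. Random instances lie halfway along the range.

**Corollary 4.8.** *Let all $2M$ points be drawn independently from one atomless distribution on a fixed roadmap. The expected complexity is $M\log M\pm O(M)$.*

On a line, the required estimate of $\log N$ is due to [5].

*Proof.* We estimate $\mathbb E W$. In address order, the points spell a uniformly random word with $M$ sources and $M$ sinks. Let $\Phi$ be the largest absolute imbalance of a contiguous subword. Then $|F_r|\le\Phi$, and the reflection principle gives $\mathbb E\Phi=O(\sqrt M)$.

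Decompose an optimal flow $Z$ into paths and at most $m$ cycles, all agreeing with it in sign. The paths have total amount at most $\sum_r|b_r|\le m\Phi$. If a cycle had amount greater than $\Phi$, then $F_r+z_r$ would have the sign of the cycle all along it, and reducing the amount would reduce the cost. Hence $|z_r|\le2m\Phi$ and $h(p)\le3m\Phi$. Jensen's inequality gives $\mathbb EW\ge M\log M-O(M)$.

For the other direction, group the points by their road and by the value of $F_r$ just before them. Let $J$ be the sum of the squared group sizes. Two points which are $d$ positions apart in the word can share a group only if the subword of length $d$ starting at the first is balanced. This requires $d$ to be even, and then has probability
$$\binom d{d/2}\binom{2M-d}{M-d/2}\Big/\binom{2M}M=O\left(\sqrt{\frac{M}{d(2M-d)}}\right).$$
Summing over the pairs gives $\mathbb EJ=O(M^{3/2})$.

For $x\ge1$, the points of traffic at most $x$ lie in at most $3mx$ groups. By Cauchy–Schwarz there are at most $\sqrt{3mxJ}$ of them. The $i$-th smallest traffic is thus at least $i^2/(3mJ)$, and
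$$W\le2M\log M-2\log((2M)!)+2M\log(3mJ).$$
Jensen's inequality now gives $\mathbb EW\le M\log M+O(M)$. ∎

On a segment, the minimal cost $\int|F|$ can be written down without constructing a matching. This does not avoid the lower bound, provided the algorithm only compares points and is correct on all instances.

**Corollary 4.9.** *On a segment, consider a randomized algorithm which only compares points with each other. Suppose that each leaf outputs a linear form in the coordinates, equal to the minimal cost for every input reaching that leaf. On a random listing of any instance, the algorithm makes at least $2I-14M$ comparisons in expectation.*

*Proof.* Let $P$ be the partial order on the names at a leaf. For each linear extension of $P$, the inputs in that order form an open set and all reach the leaf. On that set $\int|F|=\sum_v\sigma_vy_v$, where $y_v$ is the coordinate of $v$, and $\sigma_v$ is $-1$ if $|F|$ rises at $v$ and $+1$ if it falls. So the signs $\sigma_v$ are the same for all extensions.

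Call the sources with $\sigma_v=-1$ and the sinks with $\sigma_v=+1$ *forward*. They are the steps of $\max(F,0)$. Hence they are equal in number, and every prefix of an extension has at least as many forward sources as forward sinks. Every down-set of $P$ is such a prefix. By Hall's theorem, each forward sink can be paired with a different forward source below it in $P$. Symmetrically, each remaining source can be paired with a different remaining sink below it.

This pairing has cost $\sum_v\sigma_vy_v$, so it is minimal for every input at the leaf. Theorem 3.2 applies to the tree which outputs it. ∎

Finally, consider the problem of pairing $M$ nuts of distinct sizes with the $M$ bolts that fit them [13]. A trial of a nut against a bolt reports "smaller", "larger" or "fits". The order of growth is known to be $\Theta(M\log M)$ [14]. Counting the $M!$ possible answers gives a leading constant of at most $1$ in the lower bound.

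**Corollary 4.10.** *A randomized algorithm which pairs $M$ nuts and bolts with probability at least $1/2$, using at most $L$ trials, has $L\ge2M\log M-O(M\log\log M)$.*

*Proof.* We may assume that $L\le2M\log M$ and that no trial is repeated, so at most $M$ trials report a fit. Regard the nuts as sources, and place each bolt just after its nut. This is the example above with $k=1$ and $N=1$.

After fixing the random choices, first ask which steps of the run will report a fit. This takes $\lceil\log\sum_{i\le M}\binom Li\rceil=O(M\log\log M)$ general tests. Every other trial is a comparison. Now apply Theorem 3.2 with $\lambda=2$. ∎

## 5 Discussion

On a fixed roadmap, the $M\log M$ term of [3] can be replaced by $M+\log(M!/N)$ in expectation, and by nothing of smaller order on any randomly listed instance in the decision tree model. The proof of Theorem 3.2 uses no property of minimal matchings except their number. It therefore holds for any family of $N$ acceptable matchings, such as those within a given factor of the optimum. The geometry of the roadmap is what makes the bound attainable.

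The price of a general test cannot be lowered below two. A random pairing of the names is minimal for a given listing with probability $2^{-I}$. By a union bound, some set of $O(2^IM\log 2M)$ pairings contains a minimal one for every listing. An algorithm tailored to the instance can ask for its index with $I+O(\log 2M)$ general tests.

Two questions remain open. If tests are restricted to linear inequalities in the coordinates and all cost one unit, our results place the optimum between $I-O(M)$ and $2I+O(M)$, and we do not know the correct leading constant. We also do not know whether the factor $\log 2m$ in the additive term of Theorem 3.3 can be removed.
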